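\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\ignorespaces}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tx}{\mathrm{T}_x}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\fup}{f_{\mathrm{up}}}
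\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title[The landing method with degenerate metrics]{The Landing Method with Degenerate Metrics:\\ sharp conditions for global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goyens and Feppon proved that the Riemannian landing method, which contains line-search Sequential Quadratic Programming (SQP), converges globally if the metric is uniformly elliptic and the constraint Jacobian is uniformly surjective. We replace both hypotheses by growth conditions on two numbers: the condition number $\kappa_k$ of the tangent metric, and the norm $\omega_k$ of the metric pseudoinverse of the Jacobian. For constant bounds, the worst-case number of iterates that are not $\varepsilon$-stationary is exactly of order $\kappa\omega(\varepsilon^{-2}+\log\omega)+\omega^2$. For growing bounds, the optimality residual vanishes along a subsequence if $\kappa_k\omega_k=o(k)$ and $\omega_k=O(\sqrt k)$. We determine all polynomial growth rates for which this conclusion is guaranteed.

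In particular, the condition number of the ambient metric may grow like $o(k^{2/3})$, whereas growth $O(k^{2/3})$ allows failure for a linear objective on a convex surface in $\R^3$. The linear growth that is admissible without constraints is thus not admissible for line-search SQP. We show that damping the normal step restores it.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Landing methods solve equality-constrained problems without projecting the iterates onto the feasible set. Each step has a tangent part, which lowers the objective, and a normal part, which lowers the infeasibility. Both are determined by a metric chosen by the user. This paper determines how fast that metric may degenerate before global convergence is lost.

Let $f\colon\calE\to\R$ and $c\colon\calE\to\calF$ be $C^1$ maps between Euclidean spaces, with $\dim\calF<\dim\calE$. For the problem
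\begin{equation}\tag{P}
\min_{x\in\calE} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
the Riemannian landing method of \citet{GF} reads
\begin{equation}\label{eq:landing}
x_{k+1}=x_k+\alpha_k(d_T+d_N),\qquad d_T=-\grad^{g_k}f(x_k),\qquad d_N=-\DD c(x_k)^{\dagger,g_k}H_kc(x_k).
\end{equation}
Here $g_k$ is the metric at $x_k$, the gradient is taken along the level set of $c$, and $H_k$ is positive definite. The choice $H_k=\Id$ gives SQP. We measure optimality by a residual that does not depend on $g_k$:
\[
\chi_k:=\gamma_k^2+\norm{c(x_k)},
\]
where $\gamma_k$ is the norm of the Euclidean projection of $\nabla f(x_k)$ onto $\ker\DD c(x_k)$.

The main theorem of \citet[Section~6]{GF} concerns step sizes obtained by backtracking on the merit function $f+\mu\norm{c}$. It gives $\chi_k\to0$, with rates $K^{-1/2}$ for the smallest gradient and $K^{-1}$ for the smallest infeasibility among $K$ iterates. Besides Lipschitz derivatives and uniform bounds on $H_k$, it assumes that all iterates and trial points lie in a compact set $\{\norm c\le R\}$, that $\DD c$ is uniformly surjective there, and that the eigenvalues of the metric lie in a fixed interval $[\underline g,\bar g]$. If $\underline g\le1\le\bar g$ and $\Gamma=\bar g/\underline g$, the constants of that proof give $O(\bar g\,\Gamma^2\varepsilon^{-2})$ iterations to reach $\chi_k\le\varepsilon^2$.

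Such a fixed interval is rarely available for metrics built from the iterates. For quasi-Newton updates, one can usually bound only the growth of the matrices with $k$.

\subsection*{Contributions}

\textbf{(i) Global convergence without uniform bounds.}
We allow arbitrary metrics $g_k$. Let $\kappa_k$ and $\omega_k$ be nondecreasing bounds on the condition number of the tangent metric and on $\norm{\DD c(x_k)^{\dagger,g_k}}$ (Definition~\ref{def:type}). Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
\#\{k<K:\chi_k>\varepsilon^2\}\le C\big(\kappa_K\omega_K(\varepsilon^{-2}+\log\omega_K)+\omega_K^2\big),
\end{equation}
and that $\liminf\chi_k=0$ if $\kappa_k\omega_k=o(k)$ and $\omega_k=O(\sqrt k)$. The assumption on the trial points is replaced by a test in the line search. Under the hypotheses of Goyens and Feppon the algorithm is exactly theirs. We then recover their conclusions, and improve the bound $\bar g\,\Gamma^2\varepsilon^{-2}$ to $\Gamma^{3/2}(\varepsilon^{-2}+\log\Gamma)$.

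\medskip
\textbf{(ii) Sharpness.}
The bound \eqref{eq:intro} is attained up to a constant, logarithm included (Theorem~\ref{thm:lower}). For $\kappa_k=O(k^p)$ and $\omega_k=O(k^q)$, the conclusion $\liminf\chi_k=0$ is guaranteed if and only if
\[
\big(p+q<1\text{ and }q\le\tfrac12\big)\quad\text{or}\quad(p,q)=(1,0)
\]
(Theorem~\ref{thm:phase}). Failure on the line $p+q=1$ has no unconstrained analogue. It occurs because increases of the penalty parameter let the objective climb back to an earlier value.

\medskip
\textbf{(iii) Recovering the unconstrained theory.}
We give a damped variant that satisfies $\sum_k\chi_k/\Gamma_k\le C$ for \emph{every} sequence of metrics, where $\Gamma_k$ is the ambient condition number (Theorem~\ref{thm:damped}).

\medskip
For uniformly surjective Jacobians, the results compare as follows. In the last three rows, both the coefficient of $\varepsilon^{-2}$ and the growth condition are sharp.
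\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Setting & Iteration bound & Admissible growth\\
\hline
\citet{GF} & $\bar g\,\Gamma^2\varepsilon^{-2}$ & $\Gamma_k=O(1)$\\
Same method & $\Gamma^{3/2}(\varepsilon^{-2}+\log\Gamma)$ & $\Gamma_k=o(k^{2/3})$\\
Same method, indefinite SQP matrices & $\Gamma^{2}(\varepsilon^{-2}+\log\Gamma)$ & $\Gamma_k=o(k^{1/2})$\\
Damped method & $\Gamma\varepsilon^{-2}$ & $\sum_k1/\Gamma_k=\infty$\\
\hline
\end{tabular}
\end{center}
When the bounds grow, we do not claim that the whole sequence $(\chi_k)$ tends to zero.

\subsection*{Contents}
Section~\ref{sec:history} discusses earlier work, and Section~\ref{sec:geometry} introduces $\kappa$ and $\omega$. The convergence theorem is proved in Section~\ref{sec:global}. Section~\ref{sec:sharp} constructs the matching examples, and Section~\ref{sec:damped} treats the damped method.

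\section{Historical developments of convergence with unbounded metrics}\label{sec:history}

Without constraints, the question goes back to \citet{Zou}. His condition, combined with the Kantorovich inequality, shows that a variable metric method with Wolfe steps satisfies $\liminf\norm{\nabla f(x_k)}=0$ if the inverse condition numbers are not summable. For trust-region methods, \citet{Pow84} allowed the model Hessians to grow linearly with $k$. \citet{Toi} used a non-summability condition and covered convex feasible sets. More recently, \citet{DHO} obtained the sharp complexity $\varepsilon^{-2/(1-p)}$ for growth $k^p$ with $p<1$.

For line-search SQP, the theory initiated by \citet{Han} assumes bounded and uniformly positive definite matrices. In later analyses, such as those of \citet{BCRZ} and \citet{COR}, definiteness is required only on the tangent space, but all bounds remain uniform. An exception is the study of reduced Hessian BFGS methods by \citet{BN}. It relies on convexity assumptions, and its normal step does not depend on the quasi-Newton matrix. Failures caused by a degenerating Jacobian are analyzed by \citet{BMN}. We are not aware of an earlier sharp growth condition for line-search SQP.

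Landing methods were introduced by \citet{AP} and extended to general constraints by \citet{STMM}. The closest work to ours is that of \citet{GF}. We use its algorithm, its description of a metric by a tangent part and a normal space, and its Taylor estimate for the merit function. Better exponents of $\varepsilon$ are available to methods that use second derivatives \citep{DO}; Theorem~\ref{thm:lower} rules them out in the present setting.

Three further ingredients are borrowed. Backtracking until the trial point lies in a safe region appears in \citet{GEB} and \citet{CHGG}. Dividing the merit function by the penalty parameter to make it monotone is a classical device; see \citet{BGN}. Shortening the linearized constraint by a scalar factor goes back to \citet{Pow78} and \citet{Var}.

\section{Riemannian geometry and notation}\label{sec:geometry}

Norms and inner products without subscript are Euclidean. Let $\DD c(x)$ be surjective, let $\Tx=\ker\DD c(x)$, and let $g$ be an inner product on $\calE$. The vector $\grad^gf(x)\in\Tx$ is defined by
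\[
g(\grad^gf(x),\xi)=\DD f(x)\xi\qquad\text{for all }\xi\in\Tx .
\]
For $y\in\calF$, the vector $\DD c(x)^{\dagger,g}y$ is the solution of $\DD c(x)\xi=y$ with least $g$-norm. Equivalently, it is the solution that lies in the normal space, the $g$-orthogonal complement of $\Tx$.

\begin{definition}\label{def:type}
Let $\kappa,\omega\ge1$. The metric $g$ is of \emph{type $(\kappa,\omega)$} at $x$ if $\norm{\DD c(x)^{\dagger,g}}\le\omega$ and there are $0<a\le1\le b$ with $b/a\le\kappa$ such that
\begin{equation}\label{eq:ab}
a\norm\xi^2\le g(\xi,\xi)\le b\norm\xi^2\qquad\text{for all }\xi\in\Tx .
\end{equation}
\end{definition}

The normalization $a\le1\le b$ reflects the unit trial step of the line search. All condition numbers in this paper are understood in this sense.

\begin{lemma}\label{lem:tangent}
Assume \eqref{eq:ab}. Let $d_T=-\grad^gf(x)$ and $\tau=g(d_T,d_T)=-\DD f(x)d_T$, and let $\gamma$ be the norm of the Euclidean projection of $\nabla f(x)$ onto $\Tx$. Then $\tau\ge a\norm{d_T}^2$ and $\gamma^2/b\le\tau\le\gamma^2/a$.
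\end{lemma}
\begin{proof}
The first bound is \eqref{eq:ab}, and it gives $\tau\le\gamma\norm{d_T}\le\gamma\sqrt{\tau/a}$. If $\xi$ is the projection of $\nabla f(x)$, then $\gamma^2=\DD f(x)\xi=-g(d_T,\xi)\le\sqrt{\tau b}\,\gamma$.
\end{proof}

The next lemma computes the type in two standard situations. Let $B$ be symmetric on $\calE$ and positive definite on $\Tx$. The SQP direction minimizes $\DD f(x)d+\frac12\inner d{Bd}$ subject to $\DD c(x)d=-c(x)$. By \citet[Section~5.2]{GF}, it is the landing direction with $H=\Id$ for any metric that agrees with $B$ on $\Tx$ and has normal space $(B\Tx)^\perp$.

\begin{lemma}\label{lem:types}
Let $\sigma_{\min}(\DD c(x))\ge\sigma$ with $\sigma\in(0,1]$. Let $0<a\le1\le b$ and $\Gamma=b/a$.
\begin{enumerate}
\item[(i)] If \eqref{eq:ab} holds for all $\xi\in\calE$, then $g$ is of type $(\Gamma,\sqrt\Gamma/\sigma)$.
\item[(ii)] If $\norm B\le b$ and $\inner\xi{B\xi}\ge a\norm\xi^2$ on $\Tx$, then the SQP metric is of type $(\Gamma,2\Gamma/\sigma)$.
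\end{enumerate}
\end{lemma}
\begin{proof}
Let $v$ be the solution of $\DD c(x)v=y$ with least Euclidean norm, so that $\norm v\le\norm y/\sigma$. Write $\DD c(x)^{\dagger,g}y=v+\xi$ with $\xi\in\Tx$. In case (i), minimality gives $a\norm{v+\xi}^2\le g(v,v)\le b\norm v^2$. In case (ii), we have $\inner{B\xi}{v+\xi}=0$, hence $a\norm\xi^2\le b\norm\xi\norm v$.
\end{proof}

\section{Global convergence using degenerate metrics}\label{sec:global}

\subsection{Assumptions}

Fix $R>0$ and let $\calR=\{x\in\calE:\norm{c(x)}\le R\}$. This set need not be compact.

\begin{assumption}\label{A1}
We have $x_0\in\calR$, and $\flow\le f\le\fup$ on $\calR$.
\end{assumption}
\begin{assumption}\label{A2}
On $\calR$, we have $\norm{\nabla f}\le M_f$, and $\nabla f$ and $\DD c$ are Lipschitz with constants $L_f$ and $L_c$.
\end{assumption}
\begin{assumption}\label{A3}
At each iterate, $\DD c(x_k)$ is surjective, and $H_k$ is symmetric with spectrum in a fixed interval $[\underline h,\bar h]\subset(0,\infty)$.
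\end{assumption}

All three follow from the assumptions of \citet{GF}. The pair $(g_k,H_k)$ may depend in any way on the history of the run. We fix nondecreasing sequences $(\kappa_k)$ and $(\omega_k)$ such that $g_k$ is of type $(\kappa_k,\omega_k)$ at $x_k$. Such sequences always exist.

\subsection{Line search procedure}

Let $\phi_\mu=f+\mu\norm c$. If $\DD c(x)d=-Hc(x)$, its one-sided derivative along $d$ is
\begin{equation}\label{eq:Dphi}
\DD\phi_\mu(x)d=\DD f(x)d-\mu\frac{\inner{c(x)}{Hc(x)}}{\norm{c(x)}},
\end{equation}
where the last term is zero if $c(x)=0$. We write $c_k=c(x_k)$.

\begin{algo}[Riemannian landing method]\label{alg}
Choose $\eta\in(0,\frac12)$, $\beta\in(0,1)$ and $\rho\in(0,\underline h/2)$, and set $\mu_{-1}=1$. For $k=0,1,\dots$, as long as $\chi_k>0$:
\begin{enumerate}
\item Compute $d_k=d_T+d_N$ from \eqref{eq:landing}.
\item Set $\mu_k=\max\{\mu_{k-1},\ \DD f(x_k)d_N/(\rho\norm{c_k})\}$, or $\mu_k=\mu_{k-1}$ if $c_k=0$.
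\item Let $\Delta_k=-\DD\phi_{\mu_k}(x_k)d_k$, and let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
\[
x_k+\alpha d_k\in\calR\qquad\text{and}\qquad\phi_{\mu_k}(x_k+\alpha d_k)\le\phi_{\mu_k}(x_k)-\eta\alpha\Delta_k .
\]
\item Set $x_{k+1}=x_k+\alpha_kd_k$.
\end{enumerate}
\end{algo}

This is the algorithm of \citet{GF} with the added test $x_k+\alpha d_k\in\calR$, which they assume to be always satisfied. We state the results for runs that do not stop; a run that stops has reached a KKT point.

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $R$, $\fup-\flow$, $M_f$, $L_f$, $L_c$, $\underline h$, $\bar h$, $\eta$, $\beta$ and $\rho$. Let $\tau_k=-\DD f(x_k)d_T$. Step~2 and \eqref{eq:Dphi} give the first estimate below, and $\norm{d_N}\le\bar h\omega_k\norm{c_k}$ gives the second:
\begin{equation}\label{eq:basic}
\Delta_k\ge\tau_k+\rho\mu_k\norm{c_k}>0,\qquad 1\le\mu_k\le\max\{1,M_f\bar h\omega_k/\rho\}\lesssim\omega_k .
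\end{equation}

We first bound the step size in terms of the current direction alone. The factor $\zeta$ equals $1$ until Section~\ref{sec:damped}.

\begin{lemma}[Lower bound on the step size]\label{lem:step}
Let $x\in\calR$, $\mu\ge1$ and $\zeta\in(0,1]$, and let $H$ be as in A\ref{A3}. Suppose that $\DD c(x)d=-\zeta Hc(x)$, and that $\Delta=-\DD\phi_\mu(x)d$ is positive and at least $\rho\mu\zeta\norm{c(x)}$. Then Step~3 terminates with
\[
\alpha\gtrsim\min\Big\{1,\ \frac{\zeta}{\norm d^2},\ \frac{\Delta}{\mu\norm d^2}\Big\}.
\]
\end{lemma}
\begin{proof}
It suffices to show that both tests hold for every $\alpha>0$ with
\begin{equation}\label{eq:small}
\alpha\le\frac{\rho}{2\bar h^2},\qquad\alpha L_c\norm d^2\le\zeta\underline hR,\qquad2\alpha(L_f+L_c)\mu\norm d^2\le\Delta .
\end{equation}
The first condition implies $\alpha\le1/\bar h$. If $0<s\le\alpha$ and the segment $[x,x+sd]$ lies in $\calR$, then
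\begin{equation}\label{eq:cbound}
\norm{c(x+sd)}\le\norm{(\Id-s\zeta H)c(x)}+\tfrac12L_cs^2\norm d^2\le(1-s\zeta\underline h)R+\tfrac12s\zeta\underline hR<R .
\end{equation}
The segment lies in $\calR$ for small $s$: either $\norm{c(x)}<R$, or $\norm c$ has a negative derivative along $d$. Because the last inequality in \eqref{eq:cbound} is strict, the largest such $s$ is $\alpha$.

If $c(x)\ne0$, the inequality $\sqrt{1+y}\le1+y/2$ gives
\[
\norm{(\Id-\alpha\zeta H)c(x)}\le\norm{c(x)}-\alpha\zeta\frac{\inner{c(x)}{Hc(x)}}{\norm{c(x)}}+\tfrac12\alpha^2\zeta^2\bar h^2\norm{c(x)} .
\]
Combine this with the first inequality in \eqref{eq:cbound} and the Taylor bound for $f$. Whether or not $c(x)=0$, we obtain
\[
\phi_\mu(x+\alpha d)-\phi_\mu(x)\le-\alpha\Delta+\frac{\alpha^2}2\Big((L_f+L_c)\mu\norm d^2+\mu\zeta^2\bar h^2\norm{c(x)}\Big)\le-\frac{\alpha\Delta}2,
\]
by \eqref{eq:small} and $\rho\mu\zeta\norm{c(x)}\le\Delta$. Since $\eta<\frac12$, the step is accepted.
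\end{proof}

Let $\delta_k=\phi_{\mu_k}(x_k)-\phi_{\mu_k}(x_{k+1})$. Its size depends on which component of the direction is the longer one.

\begin{proposition}[Decrease of the merit function]\label{prop:decrease}
For every $k$,
\begin{equation}\label{eq:decrease}
\delta_k\gtrsim\min\Big\{\frac{\gamma_k^2+\mu_k\norm{c_k}}{\kappa_k\mu_k},\ \frac{\mu_k}{\omega_k^2}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
We drop the index $k$ and take $a,b$ from Definition~\ref{def:type}. Since $\delta\ge\eta\alpha\Delta$, Lemma~\ref{lem:step} gives
\[
\delta\gtrsim\min\{\Delta,Z\},\qquad Z:=\frac{\Delta}{\norm d^2}\min\Big\{1,\frac\Delta\mu\Big\}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:tangent}, $\Delta\gtrsim\gamma^2/b+\mu\norm c$. This is at least the first term in \eqref{eq:decrease}. Since $\gamma^2/(b\mu)+\norm c\le M_f^2+R$, we also have
\[
\min\{1,\Delta/\mu\}\gtrsim\gamma^2/(b\mu)+\norm c .
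\]
If $\norm{d_N}\le\norm{d_T}$, then $\Delta/\norm d^2\ge\tau/(4\norm{d_T}^2)\ge a/4$. As $a\ge a/b\ge1/\kappa$, this yields $Z\gtrsim(\gamma^2+\mu\norm c)/(\kappa\mu)$. Otherwise $c\neq0$ and $\norm d\le2\bar h\omega\norm c$. Then $\Delta/\norm d^2\gtrsim\mu/(\omega^2\norm c)$, and $Z\gtrsim\mu/\omega^2$.
\end{proof}

The $\delta_k$ do not telescope, because $\mu_k$ increases. Charging each increase at the rate $R$ would lose a factor $\omega$. We use three weighted sums instead. Let
\[
V_k:=1+f(x_k)-\flow+\mu_k\norm{c_k}.
\]

\begin{lemma}[Weighted sums of the decreases]\label{lem:sums}
For any points $x_k\in\calR$ and any nondecreasing $\mu_k\ge1$ such that all $\delta_k\ge0$,
\[
\sum_{k<K}\frac{\delta_k}{\mu_k}\lesssim1,\qquad\sum_{k<K}\frac{\delta_k}{V_k}\lesssim1+\log\mu_{K-1},\qquad\sum_{k<K}\frac{\delta_k\mu_k}{V_k^2}\le\mu_{K-1}.
\]
\end{lemma}
\begin{proof}
Consider the interval $J_k=[(V_k-\delta_k)/\mu_k,\ V_k/\mu_k]$. Its left endpoint equals
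\[
\frac{1+f(x_{k+1})-\flow}{\mu_k}+\norm{c_{k+1}},
\]
which is at least $1/\mu_k$ and at least $V_{k+1}/\mu_{k+1}$. Hence $J_0,\dots,J_{K-1}$ have disjoint interiors and lie in $[1/\mu_{K-1},\bar V]$, where $\bar V=1+\fup-\flow+R$. It follows that
\[
\sum_{k<K}\frac{\delta_k}{\mu_k}\Big(\frac{\mu_k}{V_k}\Big)^j\le\sum_{k<K}\int_{J_k}\frac{\mathrm ds}{s^j}\le\int_{1/\mu_{K-1}}^{\bar V}\frac{\mathrm ds}{s^j}\qquad(j\ge0).
\]
Take $j=0,1,2$.
\end{proof}

Each of these sums controls one class of iterations.

\begin{proposition}[Partition of the iterations]\label{prop:classes}
The iterations can be partitioned into sets $I_1,I_2,I_3$ such that, for every $K$,
\begin{equation}\label{eq:classes}
\sum_{k\in I_1}\frac1{\omega_k^2}\lesssim1,\qquad\sum_{k\in I_2,\,k<K}\frac1{\kappa_k\omega_k}\lesssim1+\log\omega_K,\qquad\sum_{k\in I_3,\,k<K}\frac{\chi_k}{\kappa_k}\lesssim\omega_K .
\end{equation}
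\end{proposition}
\begin{proof}
Let $I_1$ contain the $k$ for which the second term attains the minimum in \eqref{eq:decrease}. Put each remaining $k$ in $I_2$ if $\mu_k\norm{c_k}\ge1$, and in $I_3$ otherwise.

On $I_1$, we have $\delta_k/\mu_k\gtrsim\omega_k^{-2}$. On $I_2$, we have $V_k\lesssim\mu_k\norm{c_k}$, so $\delta_k/V_k\gtrsim1/(\kappa_k\mu_k)$. On $I_3$, we have $V_k\lesssim1$, so $\delta_k\mu_k/V_k^2\gtrsim\chi_k/\kappa_k$. Now apply Lemma~\ref{lem:sums} and $\mu_k\lesssim\omega_k$.
\end{proof}

The main result follows by counting.

\begin{theorem}[Global convergence with degenerate metrics]\label{thm:main}
Under A\ref{A1}--A\ref{A3}, the iterates of Algorithm~\ref{alg} have the following properties, with a constant $C\lesssim1$.
\begin{enumerate}
\item[(i)] For all $K\ge1$ and $\varepsilon\in(0,1]$,
\[
\#\{k<K:\chi_k>\varepsilon^2\}\le C\big(\kappa_K\omega_K(\varepsilon^{-2}+\log\omega_K)+\omega_K^2\big).
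\]
Moreover, $\min_{k<K}\chi_k\le C\kappa_K\omega_K/K$ whenever $K\ge C(\kappa_K\omega_K(1+\log\omega_K)+\omega_K^2)$.
\item[(ii)] If $\kappa_k\omega_k=o(k)$ and $\omega_k=O(\sqrt k)$, then for every $\varepsilon>0$ the set $S_\varepsilon=\{k:\chi_k>\varepsilon^2\}$ has logarithmic density zero:
\[
\sum_{k\in S_\varepsilon,\,k<K}\frac1{k+1}=o(\log K).
\]
In particular, $\liminf\chi_k=0$.
\item[(iii)] If $(\omega_k)$ is bounded, then $\sum_k\chi_k/\kappa_k<\infty$. In particular, $\liminf\chi_k=0$ if $\sum_k1/\kappa_k=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:classes} and monotonicity, the number of $k<K$ in $I_1\cup I_2$ is $\lesssim\omega_K^2+\kappa_K\omega_K(1+\log\omega_K)$, and
\begin{equation}\label{eq:I3}
\sum_{k\in I_3,\,k<K}\chi_k\lesssim\kappa_K\omega_K .
\end{equation}
This proves the first claim. Under the condition on $K$, at least half of the indices $k<K$ lie in $I_3$, and \eqref{eq:I3} proves the second.

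(ii) Since $\omega_k^2=O(k+1)$, the set $I_1$ contributes $O(1)$ to the sum. For any $\theta>0$ and all large $k$, we have $1/(k+1)\le\theta/(\kappa_k\omega_k)$. Thus $I_2$ contributes at most $O_\theta(1)+C\theta\log K$, which is $o(\log K)$ because $\theta$ is arbitrary. By \eqref{eq:I3}, the set $I_3\cap S_\varepsilon$ has $o(K)$ elements below $K$. By partial summation, it contributes $o(\log K)$.

(iii) By \eqref{eq:classes}, the set $I_1$ is finite, and both $\sum_{I_2}1/\kappa_k$ and $\sum_{I_3}\chi_k/\kappa_k$ converge. It remains to note that $\chi_k\le M_f^2+R$.
\end{proof}

Under the assumptions of \citet{GF}, both sequences can be taken constant, by Lemma~\ref{lem:types}. Part (iii) and Lemma~\ref{lem:tangent} then give $\sum_k(\tau_k+\norm{c_k})<\infty$, which implies their limits and their rates.

\subsection{Consequences for SQP and quasi-Newton metrics}

\begin{corollary}\label{cor}
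Assume A\ref{A1}--A\ref{A3} and $\inf_k\sigma_{\min}(\DD c(x_k))>0$. Let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] Let $g_k$ be as in Lemma~\ref{lem:types}(i), with ratio $\Gamma_k$. If $\Gamma_k=o(k^{2/3})$, then $\liminf\chi_k=0$. If $\Gamma_k\le\Gamma$, then $O(\Gamma^{3/2}(\varepsilon^{-2}+\log\Gamma))$ iterates have $\chi_k>\varepsilon^2$.
\item[(ii)] Let $d_k$ be the SQP direction for a matrix as in Lemma~\ref{lem:types}(ii), with ratio $\Gamma_k$. If $\Gamma_k=o(k^{1/2})$, then $\liminf\chi_k=0$. If $\Gamma_k\le\Gamma$, then $O(\Gamma^{2}(\varepsilon^{-2}+\log\Gamma))$ iterates have $\chi_k>\varepsilon^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Replacing $\Gamma_k$ by $\max_{j\le k}\Gamma_j$ preserves the hypotheses. Apply Lemma~\ref{lem:types} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Part (i) covers the Powell-symmetric-Broyden update, with no upper bound imposed on the matrices. Let $s=x_{k+1}-x_k$, and let $y$ be the corresponding change in the gradient of the Lagrangian, at multiplier estimates that are bounded in $k$. Then $\norm y=O(\norm s)$. With $\Pi=\Id-ss^\top/\norm s^2$, the update is
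\[
B_{k+1}=\Pi B_k\Pi+Y,\qquad Y=\frac{ys^\top+sy^\top}{\norm s^2}-\frac{\inner ys\,ss^\top}{\norm s^4}.
\]
The two summands are orthogonal in the Frobenius inner product, and $\norm Y_F^2\le2\norm y^2/\norm s^2$. Hence $\norm{B_k}=O(\sqrt k)$. Define $g_k$ by raising all eigenvalues of $B_k$ that lie below a fixed $a\in(0,1]$ to $a$. Then $\Gamma_k=O(\sqrt k)$, and Theorem~\ref{thm:main}(i) gives $\min_{k<K}\chi_k=O(K^{-1/4})$.
\end{remark}

\section{Sharpness: landing on a cylinder}\label{sec:sharp}

In this section $\calE=\R^3$, $\calF=\R$, $H_k=1$ and $R=\frac14$. The parameters $\eta,\rho\in(0,\frac12)$ and $\beta\in(0,1)$ are arbitrary and fixed.

\subsection{Construction of the metric from a tangent part and a normal line}

Write points as $x=(\bar x,s)\in\R^2\times\R$, and let $r=\norm{\bar x}$. Fix a smooth convex function $\vartheta\colon\R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. For $\ell\ge1$, set
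\[
c(x)=\tfrac12\big(r^2+\vartheta(|s|-\ell)-1\big).
\]
The feasible set is a cylinder of length $2\ell$ closed by two caps. The set $\calR$ is compact. At each of its points, $r^2\ge\frac14$ or $\vartheta(|s|-\ell)\ge\frac14$. Hence $\norm{\nabla c}$ is bounded away from zero on $\calR$. This bound and $L_c$ can be chosen independently of $\ell$.

Consider an iterate $x$ with $|s|\le\ell$ and $c=c(x)\in[0,\frac14]$, so that $1\le r^2\le\frac32$. Let $\be,\bt,\bn$ be the axial, angular and radial unit vectors. Then $\Tx=\operatorname{span}(\be,\bt)$ and $\nabla c=r\bn$. Write $\xi=\xi_T+\xi_n\bn$ with $\xi_T\in\Tx$. Given a positive definite operator $A$ on $\Tx$ and a vector $w\in\Tx$, define
\begin{equation}\label{eq:metric}
g(\xi,\xi)=\inner{\xi_T+\xi_nw}{A(\xi_T+\xi_nw)}+(1+\norm w^2)\xi_n^2 .
\end{equation}
The tangent metric is $A$, and the normal line is spanned by $\bn-w$. If $\nabla f(x)=\gamma\be$, then
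\begin{equation}\label{eq:dirs}
d_T=-\gamma A^{-1}\be,\qquad d_N=\frac cr(w-\bn),\qquad\norm{\DD c(x)^{\dagger,g}}\le1+\norm w .
\end{equation}
In particular, the penalty parameter does not change if $\inner w\be=0$.

Let $d=d_T+d_N$ and $S=\inner d\bt^2+c^2/r^2$. In all our examples, $x+d$ also has height in $[-\ell,\ell]$. Therefore
\begin{equation}\label{eq:cexact}
c(x+\alpha d)=(1-\alpha)c+\tfrac12\alpha^2S\ge0\qquad(0\le\alpha\le1).
\end{equation}
If $f$ is affine on $[x,x+d]$, then the Armijo test is equivalent to
\begin{equation}\label{eq:armijo}
\alpha\mu S\le2(1-\eta)\Delta,\qquad\Delta=\mu c-\DD f(x)d .
\end{equation}
If $S\le\frac12$, all trial points lie in $\calR$. If in addition $\mu S\le\Delta$, the unit step is accepted.

The following metric makes the iterates move mostly around the cylinder. For $\kappa\ge4$, a \emph{slow step} uses
\[
w=0,\qquad A^{-1}=\kappa^{-1}\Id+yy^\top,\qquad y=\kappa^{-1/2}\be+\tfrac12\bt .
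\]
The spectrum of $A$ lies in $[1,\kappa]$, so the metric is of type $(\kappa,1)$.

\begin{lemma}[Slow steps]\label{lem:slow}
Let $\nabla f=\gamma\be$ on $[x,x+d]$, with $0<\gamma\le1$. A slow step has $-1\le\inner d\be<0$ and $S\le\frac12$, and it leaves $\mu$ unchanged. It decreases $f-\mu c$ by at most $C_0\gamma^2/(\kappa\mu)$, where $C_0=160/\eta$.
\end{lemma}
\begin{proof}
We have $\inner d\be=-2\gamma/\kappa$, $\tau=2\gamma^2/\kappa$ and $\inner d\bt^2=\tau/8$. This gives the first claims. Let $\nu=\mu c$, so that $\Delta=\tau+\nu$. The objective decreases by $\alpha\tau$. By \eqref{eq:cexact} and \eqref{eq:armijo}, the new value of $\nu$ is at most
\[
(1-\alpha)\nu+(1-\eta)\alpha(\tau+\nu)\le\nu+\alpha(\tau-\eta\nu).
\]
Thus $f-\nu$ decreases by at most $\alpha(2\tau-\eta\nu)$. There is nothing to prove if $\eta\nu\ge2\tau$. Otherwise, \eqref{eq:armijo} gives $\alpha\le16(\tau+\nu)/(\mu\tau)\le40/(\eta\mu)$, so $2\alpha\tau\le C_0\gamma^2/(\kappa\mu)$.
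\end{proof}

Tilting the normal line in the angular direction slows the method in a different way.

\begin{lemma}[Stalling by oblique normal steps]\label{lem:stall}
Let $f(x)=s$ and $\ell=5$, and let $\omega_k\ge2$ satisfy $\sum_{k<K}\omega_k^{-2}\le1/1920$, where $K$ may be infinite. There is a run with metrics of type $(1,\omega_k)$ such that $\gamma_k=1$ and $c_k\ge\frac18$ for all $k\le K$.
\end{lemma}
\begin{proof}
Start from $s=0$ and $c=\frac14$. Use $A=\Id$ and $w=\frac12\omega_k\bt$. Then $\mu_k=1$ and $\Delta_k\le\frac54$. While $c_k\ge\frac18$, we have $S\ge\omega_k^2/384$, so $\alpha_k\le960/\omega_k^2$ by \eqref{eq:armijo}. By induction, $\sum_{j<k}\alpha_j\le\frac12$, the height stays in $[-\frac12,0]$, and $c_k\ge\frac14\prod_{j<k}(1-\alpha_j)\ge\frac18$.
\end{proof}

\subsection{Worst-case number of iterations}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\kappa,\omega\ge4$ and $\varepsilon\in(0,\frac12]$. There are a problem and a run of Algorithm~\ref{alg}, with metrics of type $(\kappa,\omega)$, in which at least
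\[
C^{-1}\big(\kappa\omega(\varepsilon^{-2}+\log\omega)+\omega^2\big)
\]
iterates have $\chi_k>\varepsilon^2$. The constant $C$, the constants in A\ref{A1}--A\ref{A3}, and the lower bound for $\norm{\nabla c}$ on $\calR$ do not depend on $\kappa,\omega,\varepsilon$.
\end{theorem}
\begin{proof}
It suffices to give one example for each term. Lemma~\ref{lem:stall} handles $\omega^2$. Let $W=\omega/2$.

\smallskip
\emph{The term $\kappa\omega\varepsilon^{-2}$.}
Let $\ell=1+1/\varepsilon$ and $f(x)=F(s)$, where $F'(s)=\max\{2\varepsilon,1-|s-1|\}$. Then $M_f=L_f=1$, and the oscillation of $f$ on $\calR$ is bounded independently of $\varepsilon$.

Start from $s=1$ and a small $c>0$, with $A=\Id$ and $w=W\be$. This gives $\mu_0=W/(\rho r)\ge W$. As $c\downarrow0$, we have $\Delta_0\to1$, and the merit decrease of the unit step tends to $F(1)-F(0)\ge\frac12>\eta$. Hence, for small $c$, the unit step is accepted, $x_1$ has height $Wc/r\in(0,2\varepsilon]$, and $\mu_0c_1\le1$.

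Now take slow steps. For $s\le2\varepsilon$, the function $f$ is affine with $\gamma=2\varepsilon$. By Lemma~\ref{lem:slow}, as long as $k-1\le\kappa\mu_0/(4C_0\varepsilon^2)$,
\[
f(x_k)\ge f(x_k)-\mu_0c_k\ge f(x_1)-2 .
\]
The height of $x_k$ is then at least $-1/\varepsilon$, so the lemma applies again. Thus at least $\kappa\omega/(8C_0\varepsilon^2)$ iterates have $\gamma_k=2\varepsilon$.

\smallskip
\emph{The term $\kappa\omega\log\omega$.}
Let $m=\min\{\kappa,\omega\}$. Since $\kappa\log(\omega/\kappa)\le\omega$, we have $\kappa\omega\log\omega\le\kappa\omega\log m+\omega^2$. It is therefore enough to produce the term $\kappa\omega\log m$. By the previous example, we may assume $m\ge400$.

Let $f(x)=s$ and $\ell=5$. The quantity $u=Wc/r=Wc/\sqrt{1+2c}$ increases with $c$, and it exceeds $\omega/10$ at $c=\frac14$. Start from $s=0$ and $u=m/10$. While $2\le u\le\kappa/2$, use
\[
w=W\be,\qquad A^{-1}=\Id+yy^\top,\qquad y=\sqrt{u-1}\,\be+\sqrt{\kappa/2}\;\bt .
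\]
The spectrum of $A$ lies in $[1/\kappa,1]$. By \eqref{eq:dirs}, the axial components of $d_T$ and $d_N$ cancel. Hence $f$ stays constant, and the Armijo test forces $c$ to decrease. Moreover $S\ge(u-1)\kappa/2\ge u\kappa/4$, so \eqref{eq:armijo} gives
\[
\alpha\le\frac{8c}{u\kappa}=\frac{16r}{\kappa\omega}\le\frac{20}{\kappa\omega}.
\]
By \eqref{eq:cexact}, the next value of $u$ lies in $[(1-\alpha)u,u]$. At least $\frac1{40}\kappa\omega\log(m/20)\ge\frac1{80}\kappa\omega\log m$ steps are thus needed to reach $u<2$. All of them have $\gamma_k=1$.
\end{proof}

\subsection{Failure at the critical growth rate}

With $\mu_k$ of order $\omega_k$, a slow step makes progress of order at most $1/(\kappa_k\omega_k)$. One might therefore expect $\sum_k1/(\kappa_k\omega_k)=\infty$ to be the right condition. The next result shows that it is not sufficient.

\begin{proposition}\label{prop:cycle}
Let $0<q\le\frac12$, $p=1-q$, $f(x)=s$ and $\ell=5$. For large $M$, there is a run with metrics of type
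\[
(\kappa_k,\omega_k)=\big(M(k+1)^p,\ M(k+1)^q\big)
\]
such that $\gamma_k=1$ for all $k$. All its trial points lie in $\calR$.
\end{proposition}
\begin{proof}
Take $M\ge13/\rho$ with $M^2\ge140C_0/q$. Throughout, $\mu$ is the current penalty parameter. We use slow steps and two other kinds of step.

A \emph{descent step} uses $w=0$ and, in the basis $(\be,\bt)$,
\[
A^{-1}=\begin{pmatrix}1/2&z\\z&1/2\end{pmatrix},\qquad z=\frac1{4\sqrt\mu}.
\]
The spectrum of $A$ lies in $[1,4]$, and $\mu$ is unchanged. We have $S\le\frac18$ and $\mu S\le\frac1{16}+\frac14\mu c\le\frac12+\mu c=\Delta$. The unit step is therefore accepted. It lowers $s$ by $\frac12$ and leaves $c\ge z^2/2=1/(32\mu)$.

A \emph{climbing step} is taken from a point with
\begin{equation}\label{eq:preclimb}
P:=-s\in[0,\tfrac52],\qquad0<c\le\rho/5,\qquad\mu c\le\tfrac72 .
\end{equation}
It uses $A=\Id$ and $w=(1+P)(r/c)\be$. Then $d=P\be-(c/r)\bn$ and $\DD f(x)d_N=1+P$. The new penalty parameter $\mu'$ satisfies
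\begin{equation}\label{eq:newmu}
1+P\le\rho\mu'c\le10 .
\end{equation}
Hence $\Delta=\mu'c-P\ge\mu'c/2$, while $S\le c^2\le c/4$. The unit step is accepted. It leads to a point with $s=0$ whose infeasibility $c'$ satisfies $\mu'c'\le\mu'c^2/2\le1$.

Start from $s=0$ and $c=\rho/10$ with a climbing step. Here $1+\norm w\le13/\rho\le\omega_0$. After this step,
\begin{equation}\label{eq:invariant}
s=0,\qquad\mu c\le1,\qquad\mu\ge10/\rho^2 .
\end{equation}
From any state satisfying \eqref{eq:invariant}, run the following cycle. Take slow steps with parameter $\kappa_k$ as long as $\omega_k<140\mu$. Then take one descent step and one climbing step.

We check that the cycle is admissible and restores \eqref{eq:invariant}. Let $n\ge0$ be the largest integer with $Mn^q<140\mu$. By Lemma~\ref{lem:slow}, the slow steps decrease $f-\mu c$ by a total of at most
\[
\frac{C_0}{M\mu}\sum_{j=1}^nj^{-p}\le\frac{C_0n^q}{qM\mu}\le\frac{140C_0}{qM^2}\le1 .
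\]
So $s\in[-2,0]$ during these steps, and $s\in[-\frac52,-\frac12]$ after the descent step. Up to this point $\mu$ has not changed, so the merit value $s+\mu c$ is still at most $1$. Thus $\mu c\le\frac72$ and $c\le\frac7{20}\rho^2\le\rho/5$, which gives \eqref{eq:preclimb}. Since $c\ge1/(32\mu)$, the climbing step has
\[
1+\norm w\le1+\tfrac72\sqrt{\tfrac32}\cdot32\mu\le140\mu\le\omega_k .
\]
It is therefore admissible, and it restores \eqref{eq:invariant}.

The cycle can be repeated forever. All iterates and trial points have height in $[-5,5]$, and all steps have $S\le\frac12$. This proves both claims.
\end{proof}

We can now classify all polynomial growth rates.

\begin{theorem}[Admissible growth rates]\label{thm:phase}
Let $p,q\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every infinite run of Algorithm~\ref{alg} that satisfies A\ref{A1}--A\ref{A3}, $\kappa_k=O(k^p)$ and $\omega_k=O(k^q)$ has $\liminf\chi_k=0$.
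\item[(b)] Either $p+q<1$ and $q\le\frac12$, or $(p,q)=(1,0)$.
\end{enumerate}
Moreover, in both parts of Corollary~\ref{cor}, the symbol $o$ cannot be replaced by $O$, and the power of $\Gamma$ that multiplies $\varepsilon^{-2}$ cannot be lowered.
\end{theorem}
\begin{proof}
Parts (ii) and (iii) of Theorem~\ref{thm:main} show that (b) implies (a). Suppose that (b) fails. If $q>\frac12$, use Lemma~\ref{lem:stall} with $\omega_k=M(k+1)^q$ and $M$ large. If $0<q\le\frac12$, then $p\ge1-q$, and Proposition~\ref{prop:cycle} applies. If $q=0$, then $p>1$. In this case let $f(x)=s$ and $\ell=5$, start from $s=c=0$, and take only slow steps, with $\kappa_k=M(k+1)^p$. For large $M$, Lemma~\ref{lem:slow} keeps the height in $[-1,0]$, so $\gamma_k=1$ for all $k$.

For the last assertion, consider the runs of Proposition~\ref{prop:cycle} and of the $\varepsilon^{-2}$ example in Theorem~\ref{thm:lower}. They use only two kinds of metric \eqref{eq:metric}. Those with $w=0$ have spectrum in $[1,\kappa_k]$ on all of $\R^3$, and they serve as their own SQP matrices. Those with $A=\Id$ satisfy
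\[
\tfrac12\norm\xi^2\le g(\xi,\xi)\le2(1+\norm w^2)\norm\xi^2\le2\omega_k^2\norm\xi^2 .
\]
They also give the same direction as the SQP matrix $B=\left(\begin{smallmatrix}\Id&w\\w^\top&0\end{smallmatrix}\right)$ on $\Tx\oplus\R\bn$, for which $\norm B\le1+\norm w\le\omega_k$. For part (i) of the corollary, take $q=\frac13$ in the proposition and $\omega=\sqrt\kappa$ in the example. For part (ii), take $q=\frac12$ and $\omega=\kappa$.
\end{proof}

\begin{remark}
The failure is not specific to Step~2. The usual SQP rule \citep[Chapter~18]{NW} has the numerator $Q=\DD f(x)d+\frac12g(d,d)$ in place of $\DD f(x)d_N$. For slow and descent steps, $Q\le c^2/2$, so $\mu\ge10/\rho^2$ is again unchanged. For a climbing step, $Q=P+\frac12(1+c^2/r^2+(1+P)^2)$ lies in $[1+P,10]$, so \eqref{eq:newmu} still holds. The proof of Proposition~\ref{prop:cycle} thus applies to this rule as well.
\end{remark}

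\section{Global convergence using a damped normal step}\label{sec:damped}

The exponent $\frac32$ in Corollary~\ref{cor}(i) comes from the growth of the penalty parameter. We now prevent this growth. Suppose that
\begin{equation}\label{eq:ambient}
a_k\norm\xi^2\le g_k(\xi,\xi)\le b_k\norm\xi^2\quad\text{for all }\xi\in\calE,\qquad0<a_k\le1\le b_k,\qquad\Gamma_k=b_k/a_k .
\end{equation}
The method uses the upper bound $b_k$, but not $a_k$.

\begin{algo}[Damped landing method]\label{alg:damped}
Run Algorithm~\ref{alg} with Steps 1 and 2 replaced by
\[
\zeta_k=\min\Big\{1,\frac1{b_k\norm{c_k}}\Big\},\qquad d_k=d_T+\zeta_kd_N,\qquad\mu_k=\max\Big\{\mu_{k-1},\ \frac{\DD f(x_k)(\frac12d_T+\zeta_kd_N)}{\rho\zeta_k\norm{c_k}}\Big\}.
\]
If $c_k=0$, set $\zeta_k=1$ and $\mu_k=\mu_{k-1}$.
\end{algo}

Forming this direction needs no additional evaluation or linear solve. It is the undamped landing direction whenever $b_k\norm{c_k}\le1$. In this section we assume A\ref{A1}--A\ref{A3} and $\sigma_{\min}(\DD c(x_k))\ge\sigma>0$, and implied constants may also depend on $\sigma$.

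\begin{proposition}[Metric-independent bound on the penalty parameter]\label{prop:damped}
In Algorithm~\ref{alg:damped},
\[
\mu_k\lesssim1,\qquad\Delta_k\ge\tfrac12\tau_k+\rho\mu_k\zeta_k\norm{c_k},\qquad a_k\norm{d_k}^2\lesssim\Delta_k .
\]
\end{proposition}
\begin{proof}
We drop the index $k$. Let $v$ be the solution of $\DD c(x)v=-Hc$ with least Euclidean norm. Then $\norm v\le\bar h\norm c/\sigma$. Since $\zeta b\norm c\le1$, we have $\zeta^2b\norm v^2\lesssim\zeta\norm c$.

The vector $d_N-v$ is tangent, and $g(d_T,d_N)=0$. Hence
\[
\DD f(x)d_N=\DD f(x)v-g(d_T,d_N-v)=\DD f(x)v+g(d_T,v)\le M_f\norm v+\sqrt{\tau b}\,\norm v .
\]
Young's inequality now gives
\[
\zeta\DD f(x)d_N-\tfrac12\tau\le\zeta M_f\norm v+\tfrac12\zeta^2b\norm v^2\lesssim\zeta\norm c,
\]
which bounds $\mu$. The estimate for $\Delta$ follows from \eqref{eq:Dphi} with $\zeta H$ in place of $H$, the update of $\mu$, and $\underline h>2\rho$. Finally, $g(d_N,d_N)\le g(v,v)$, so
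\[
a\norm d^2\le g(d,d)=\tau+\zeta^2g(d_N,d_N)\le\tau+\zeta^2b\norm v^2\lesssim\tau+\zeta\norm c\lesssim\Delta .\qedhere
\]
\end{proof}

This leads to a constrained counterpart of Zoutendijk's theorem. It requires no growth or monotonicity condition on the metrics.

\begin{theorem}[Global convergence of the damped iterates]\label{thm:damped}
There is a constant $C$, independent of the metrics, such that every run of Algorithm~\ref{alg:damped} satisfies
\[
\sum_k\frac{\chi_k}{\Gamma_k}\le C,\qquad\text{and hence}\qquad\min_{k<K}\chi_k\le C\Big(\sum_{k<K}\frac1{\Gamma_k}\Big)^{-1}.
\]
For a given sequence $(\Gamma_k)$, the conclusion $\liminf\chi_k=0$ holds for all admissible problems and all metrics satisfying \eqref{eq:ambient} if and only if $\sum_k1/\Gamma_k=\infty$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} and Proposition~\ref{prop:damped} give $\delta_k\gtrsim a_k\min\{\zeta_k,\Delta_k\}$. We have $\zeta_k\ge\min\{1,1/R\}/b_k$. Together with Lemma~\ref{lem:tangent}, this gives $\Delta_k\gtrsim\chi_k/b_k$. Since $\chi_k\le M_f^2+R$, it follows that $\delta_k\gtrsim\chi_k/\Gamma_k$. The first sum of Lemma~\ref{lem:sums} and $\mu_k\lesssim1$ prove the estimates, and with them sufficiency.

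For necessity, use the cylinder with $f(x)=\gamma s$, start from $s=c=0$, and let $g_k=\Gamma_k\inner\cdot\cdot$. While they are on the cylindrical part, the iterates stay feasible and move along the axis by $\gamma/\Gamma_k$. If $\sum_k1/\Gamma_k<\infty$, take $\gamma=1$ and $\ell=1+\sum_k1/\Gamma_k$. Then $\chi_k=1$ for all $k$.
\end{proof}

The same example with $\gamma=\varepsilon\le1$ and $\ell=1+1/\varepsilon$ has $\chi_k=\varepsilon^2$ as long as $\sum_{j<k}1/\Gamma_j\le\varepsilon^{-2}$. The rate in Theorem~\ref{thm:damped} is therefore sharp as well.

\begin{remark}
Let $B_k\succ0$ be generated by the BFGS formula, skipping every pair $(s,y)$ that violates $0<\norm y^2\le\Lambda\inner ys$ for a fixed $\Lambda$. Each update increases the trace by at most $\Lambda$. For fixed $a\in(0,1]$, the metrics $a\Id+B_k$ thus satisfy \eqref{eq:ambient} with $a_k=a$ and $b_k=1+\operatorname{trace}B_k=O(k)$. By Theorem~\ref{thm:phase}, such a growth bound alone does not ensure convergence of Algorithm~\ref{alg}. For Algorithm~\ref{alg:damped}, it gives $\min_{k<K}\chi_k=O(1/\log K)$.
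\end{remark}

\end{document}
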